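\documentclass{article}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\newcommand{\LF}{L_{\mathcal{F}}}
\newcommand{\LG}{L_{\mathcal{G}}}
\newcommand{\LS}{L_{\mathcal{F}}^{\ast}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Proof of the Dual Representation of Monotone Quasiconvex Conditional Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Frittelli and Maggis represented monotone, quasiconvex, regular and weakly
lower semicontinuous maps $\pi:\LF\rightarrow\LG$ by means of conditional
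expectations. Here $\LF$ and $\LG$ are vector lattices of random variables,
stable under multiplication by indicators, and the order continuous dual of
$\LF$ lies in $L^{1}$ and separates points. We prove their theorem, under the
same hypotheses, by applying the classical separation theorem to a lower level
set and pasting a minimizing sequence into that set. Neither approximation by
partitions nor the theory of $L^{0}$-modules is needed.
\end{abstract}

\section{Introduction}

A lower semicontinuous quasiconvex function $f$ on a locally convex space $L$
can be recovered from its infima over half spaces:
\begin{equation}
f(X)=\sup_{X^{\prime}\in L^{\prime}}\ \inf_{\xi\in L}\left\{ f(\xi)\mid
X^{\prime}(\xi)\geq X^{\prime}(X)\right\} .  \label{static}
\end{equation}
This formula goes back to Penot and Volle \cite{PV}, \cite{Volle}, and it is
proved by separating $X$ from a lower level set of $f$.

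In dynamic problems, such as the measurement of risk at an intermediate date,
the values of the map are random variables, measurable with respect to a sigma
algebra $\G\subseteq\mathcal{F}$. Frittelli and Maggis \cite[Theorem 8]{FM}
extended (\ref{static}) to this situation. For lattices $\LF$, $\LG$ as in
Section \ref{teo}, and for a monotone, quasiconvex, regular and
$\sigma(\LF,\LS)$-lower semicontinuous map $\pi:\LF\rightarrow\LG$, they
obtained
\begin{equation}
\pi(X)=\operatorname*{ess\,sup}_{Q}\ \operatorname*{ess\,inf}_{\xi\in\LF}
\left\{ \pi(\xi)\mid E_{Q}[\xi|\G]\geq_{Q}E_{Q}[X|\G]\right\} ,
\label{conditional}
\end{equation}
where $Q$ runs over the probabilities with density in the order continuous
dual $\LS$.

\bigskip

Two routes to formulas of this type are in the literature. The proof in
\cite{FM} replaces $\pi(X)$ by its essential suprema over the cells of a finite
partition and applies (\ref{static}) on each cell. The infimum over partitions
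must then be exchanged with the supremum over $Q$. This requires an estimate
that is uniform in the partition, whose proof fills most of an appendix, and a
reduction to bounded maps.

The second route, followed in \cite[Theorem 17]{FMe}, \cite{FMc} and
\cite[Theorem 2.12]{BCDK}, handles semicontinuous maps through separation
theorems for $L^{0}$-modules and countable concatenation. A space such as
$L^{p}$ is in general neither such a module nor stable under countable
concatenation. Accordingly, the formula on $L^{p}$ deduced in
\cite[Proposition 16]{FMc} concerns restrictions of maps that are already given
on a module.

\bigskip

In this paper we show that ordinary separation in $\LF$ is enough. The idea is
the following. If $\xi$ satisfies the constraint in (\ref{conditional}), the
inequality $\pi(\xi)\leq Y$ may hold only on a part of $\Omega$. We keep $\xi$
there and replace it elsewhere by a fixed element of the level set
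$\{\pi\leq Y\}$. The result lies in the level set, and along a minimizing
sequence the effect of the replacement is controlled by dominated convergence.
The whole proof consists of two lemmas of a few lines each and the two steps in
Section \ref{details}. It quotes neither (\ref{static}) nor any result of
\cite{FM}.

\bigskip

The closest earlier argument known to us is that of Cheridito, Delbaen and
Kupper \cite[Theorem 3.15]{CDK}. They represent conditional \emph{concave and
cash additive} functionals by separating a point from the acceptance set with a
real valued functional, and then localizing. Without cash additivity one has to
work with all the level sets, as is done in \cite{PV}, \cite{DK} and
\cite{BCDK}. Our two lemmas are also known: the first is the directedness
argument of \cite[Lemma 17]{FM}, and the second is the usual proof that a
separating functional is positive, as in \cite[Section 5.2]{FM}. We prove both.
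What we add is the argument of Section \ref{details}, which shows that these
two facts already imply (\ref{conditional}).

\bigskip

Section \ref{dual} contains the setting and the statements, Section
\ref{preliminary} the two lemmas, and Section \ref{proofs} the proofs of the
theorem and of a corollary.

\section{The dual representation}\label{dual}

Let $(\Omega,\mathcal{F},\PP)$ be a probability space and $\G$ a sub sigma
algebra of $\mathcal{F}$. Relations between random variables, or between
events, hold $\PP$-a.s., except that $\geq_{Q}$ stands for an inequality
holding $Q$-a.s. We write $E$ for $E_{\PP}$. For families of random variables,
$\sup$ and $\inf$ are the essential ones and may take infinite values. Let
$\LF\subseteq L^{0}(\Omega,\mathcal{F},\PP)$ and
$\LG\subseteq L^{0}(\Omega,\G,\PP)$ be vector lattices.

\begin{definition}
For a map $\pi:\LF\rightarrow\LG$ we consider the following properties, in
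which $X_{1},X_{2}$ are arbitrary elements of $\LF$.

\begin{description}
\item[(MON)] $\pi(X_{1})\leq\pi(X_{2})$ whenever $X_{1}\leq X_{2}$.

\item[(QCO)] $\pi(\lambda X_{1}+(1-\lambda)X_{2})\leq\pi(X_{1})\vee\pi(X_{2})$
for all $\lambda\in[0,1]$.

\item[(REG)] $\pi(X_{1}\one_{A}+X_{2}\one_{A^{C}})=\pi(X_{1})\one_{A}
+\pi(X_{2})\one_{A^{C}}$ for all $A\in\G$.

\item[($\tau$-LSC)] $\{\xi\in\LF\mid\pi(\xi)\leq Y\}$ is closed in the topology
$\tau$ for all $Y\in\LG$.
\end{description}
\end{definition}

\begin{remark}
In \cite{FM} the inequality in (QCO) is required for all $\G$-measurable
weights with values in $[0,1]$. We need it only for constant weights.
\end{remark}

\subsection{The representation theorem and a consequence}\label{teo}

\textbf{Standing assumptions.} These are the assumptions of \cite{FM}.

\begin{description}
\item[(a)] $\LF$ is stable under multiplication by $\one_{A}$ for
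$A\in\mathcal{F}$, and so is $\LG$ for $A\in\G$.

\item[(b)] The order continuous dual $\LS$ of $\LF$ is identified, through the
pairing $E[Z\xi]$, with a vector sublattice of $L^{1}(\Omega,\mathcal{F},\PP)$
that is stable under multiplication by $\one_{A}$ for $A\in\mathcal{F}$.

\item[(c)] $(\LF,\sigma(\LF,\LS))$ is a locally convex space, and $\LS$
separates its points.
\end{description}

They hold, for instance, when $\LF$ is an $L^{p}$ space, $1\leq p\leq\infty$,
and $\LG=L^{0}(\Omega,\G,\PP)$. Neither lattice is required to contain the
constants.

Let $\mathcal{P}$ be the set of probabilities $Q\ll\PP$, each identified with
its density. As is implicit in \cite{FM}, we leave aside the space
$\LF=\{0\}$. Then (c) gives a nonzero $Z\in\LS$, and $|Z|/E[|Z|]$ shows that
$\LS\cap\mathcal{P}$ is not empty.

For $Q\in\LS\cap\mathcal{P}$ we have $\LF\subseteq L^{1}(Q)$ by (b). Given
$X\in\LF$, put
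\begin{align*}
\mathcal{S}(X,Q)&:=\left\{ \xi\in\LF\mid E_{Q}[\xi|\G]\geq_{Q}E_{Q}[X|\G]\right\} ,\\
K(X,Q)&:=\inf\left\{ \pi(\xi)\mid\xi\in\mathcal{S}(X,Q)\right\} .
\end{align*}
By the definition of conditional expectation, for $\xi\in\LF$,
\begin{equation}
\xi\in\mathcal{S}(X,Q)\quad\Longleftrightarrow\quad
E_{Q}[\xi\one_{B}]\geq E_{Q}[X\one_{B}]\ \text{ for all }B\in\G.  \label{test}
\end{equation}

\begin{theorem}[Frittelli and Maggis \cite{FM}]\label{main}
Under the standing assumptions, let $\pi:\LF\rightarrow\LG$ satisfy (MON),
(QCO), (REG) and $\sigma(\LF,\LS)$-LSC. Then, for every $X\in\LF$,
\begin{equation*}
\pi(X)=\sup_{Q\in\LS\cap\mathcal{P}}K(X,Q).
\end{equation*}
\end{theorem}

Let $\mathcal{P}_{\G}$ consist of those $Q\in\mathcal{P}$ that agree with $\PP$
on $\G$. In \cite[Corollary 9]{FM} the supremum is restricted to
$\LS\cap\mathcal{P}_{\G}$, provided that $\pi(\eta)+\delta<\pi(X)$ for some
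$\eta\in\LF$ and $\delta>0$. The argument given there draws on the proof by
partitions. We derive the result from the statement of Theorem \ref{main}
alone, and without that proviso.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{main}, suppose that $\LS\cap\mathcal{P}_{\G}$ is
not empty, as happens when $\one\in\LS$. Then, for every $X\in\LF$,
\begin{equation*}
\pi(X)=\sup_{Q\in\LS\cap\mathcal{P}_{\G}}K(X,Q).
\end{equation*}
\end{corollary}

\section{Preliminary results}\label{preliminary}

Besides dominated convergence, we use two textbook facts.

\begin{itemize}
\item The essential infimum (supremum) of a nonempty family of extended real
random variables is the infimum (supremum) of a countable subfamily
\cite[Section A.5]{FS}. In particular, it is $\G$-measurable if all the members
of the family are.

\item If $\mathcal{C}\subseteq\LF$ is nonempty, convex and
$\sigma(\LF,\LS)$-closed, and $W\in\LF\setminus\mathcal{C}$, then
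$\sup_{\zeta\in\mathcal{C}}E[Z\zeta]<E[ZW]$ for some $Z\in\LS$. This is the
Hahn--Banach separation theorem \cite[Chapter 5]{AB}.
\end{itemize}

\begin{lemma}\label{sequence}
Let $\pi$ satisfy (REG), and let $X\in\LF$ and $Q\in\LS\cap\mathcal{P}$. There
are $\xi_{n}\in\mathcal{S}(X,Q)$ with $\pi(\xi_{n})\downarrow K(X,Q)$.
\end{lemma}

\begin{proof}
The set $\mathcal{S}(X,Q)$ contains $X$. Given
$\xi,\xi^{\prime}\in\mathcal{S}(X,Q)$, let
$G=\{\pi(\xi)\leq\pi(\xi^{\prime})\}\in\G$. Then
$\xi\one_{G}+\xi^{\prime}\one_{G^{C}}$ belongs to $\mathcal{S}(X,Q)$ by
(\ref{test}), and its image under $\pi$ is $\pi(\xi)\wedge\pi(\xi^{\prime})$ by
(REG). So the family defining $K(X,Q)$ is stable under finite minima. Take the
successive minima of a countable subfamily with the same infimum.
\end{proof}

\begin{lemma}\label{separation}
Let $\mathcal{C}\subseteq\LF$ be nonempty, convex and $\sigma(\LF,\LS)$-closed,
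with $\mathcal{C}-(\LF)_{+}\subseteq\mathcal{C}$. If $W\in\LF$ satisfies
\begin{equation*}
E_{Q}[W]\leq\sup_{\zeta\in\mathcal{C}}E_{Q}[\zeta]\quad
\text{for all }Q\in\LS\cap\mathcal{P},
\end{equation*}
then $W\in\mathcal{C}$.
\end{lemma}

\begin{proof}
Otherwise there is $Z\in\LS$ with
$s:=\sup_{\zeta\in\mathcal{C}}E[Z\zeta]<E[ZW]$. Fix $\eta\in\mathcal{C}$. For
all $\xi\in\LF$ and $n\geq1$ we have
$\eta-n|\xi|\one_{\{Z<0\}}\in\mathcal{C}$, so that
$E[Z\eta]+nE[Z^{-}|\xi|]\leq s$. Hence $Z^{-}\xi=0$ for all $\xi\in\LF$, and
the strict separation holds with $Z^{+}\in\LS$ in place of $Z$. In particular
$Z^{+}\neq0$, and the density $Z^{+}/E[Z^{+}]$ contradicts the hypothesis.
\end{proof}

\section{Proof of the main results}\label{proofs}

In this section $X\in\LF$ is fixed, and
\begin{equation*}
H:=\sup_{Q\in\LS\cap\mathcal{P}}K(X,Q).
\end{equation*}
This is a $\G$-measurable random variable which, a priori, may take the value
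$-\infty$. Since $X\in\mathcal{S}(X,Q)$ for every $Q$, we have $H\leq\pi(X)$.

\subsection{Outline of the proof}

It is observed in \cite[Section 4.1]{FM} that the proof of (\ref{static})
cannot be repeated word for word, because the set of those $\xi$ for which the
a.s.\ inequality $\pi(\xi)>\pi(X)-\varepsilon$ fails need not be convex. We
work instead with a level set $\{\pi\leq Y\}$, which is convex, and use (REG)
to move a minimizing sequence into it.

\begin{enumerate}
\item[I] If the level set of $Y$ is not empty, then $Y$ cannot lie strictly
between $H$ and $\pi(X)$ with positive probability.

\item[II] There are enough such levels to force $H=\pi(X)$.
\end{enumerate}

\subsection{Details}\label{details}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step I. If $\eta\in\LF$ and $Y\in\LG$ satisfy $\pi(\eta)\leq Y$, then
$\pi(X)\leq Y$ on the event $A:=\{H<Y\}\in\G$.}

Put
\begin{equation*}
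\mathcal{C}:=\{\zeta\in\LF\mid\pi(\zeta)\leq Y\},\qquad
W:=X\one_{A}+\eta\one_{A^{C}}.
\end{equation*}
By (REG), $\pi(W)=\pi(X)$ on $A$, so it suffices to show that
$W\in\mathcal{C}$. The set $\mathcal{C}$ contains $\eta$, and by (QCO), (LSC)
and (MON) it has the properties required in Lemma \ref{separation}.

Let $Q\in\LS\cap\mathcal{P}$ and take $\xi_{n}$ from Lemma \ref{sequence}. On
$A$ we have $\pi(\xi_{n})\downarrow K(X,Q)\leq H<Y$. Therefore the events
\begin{equation*}
A_{n}:=A\cap\{\pi(\xi_{n})\leq Y\}\in\G
\end{equation*}
increase to $A$, $\PP$-a.s.\ and hence $Q$-a.s. By (REG),
$\xi_{n}\one_{A_{n}}+\eta\one_{A_{n}^{C}}\in\mathcal{C}$. Using (\ref{test})
with $B=A_{n}$, and then dominated convergence with the bound
$|X|+|\eta|\in L^{1}(Q)$, we get
\begin{equation*}
\sup_{\zeta\in\mathcal{C}}E_{Q}[\zeta]
\geq E_{Q}[\xi_{n}\one_{A_{n}}+\eta\one_{A_{n}^{C}}]
\geq E_{Q}[X\one_{A_{n}}+\eta\one_{A_{n}^{C}}]
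\longrightarrow E_{Q}[W].
\end{equation*}
As $Q$ was arbitrary, Lemma \ref{separation} gives $W\in\mathcal{C}$.

\medskip

\noindent\emph{Step II. The event $D:=\{H<\pi(X)\}$ is null.}

Let $\eta\in\LF$ be arbitrary and put
\begin{equation*}
Y_{k}:=\pi(\eta)+\left(1-\tfrac{1}{k}\right)\left(\pi(X)-\pi(\eta)\right)^{+}
\in\LG,\qquad k\geq1.
\end{equation*}
Since $\pi(\eta)\leq Y_{k}$, Step I shows that each event
$\{H<Y_{k}<\pi(X)\}$ is null. These events cover $D\cap\{\pi(\eta)<\pi(X)\}$,
because there $Y_{k}<\pi(X)$ and $Y_{k}\uparrow\pi(X)>H$. Thus
$\pi(\eta)\geq\pi(X)$ on $D$, for every $\eta\in\LF$. Choosing any
$Q\in\LS\cap\mathcal{P}$ and taking the infimum over
$\eta\in\mathcal{S}(X,Q)$, we find $H\geq K(X,Q)\geq\pi(X)$ on $D$. Hence
$\PP(D)=0$, that is, $H=\pi(X)$.
\end{proof}

\bigskip

\begin{proof}[Proof of Corollary \ref{cor}]
Fix a density $Z_{0}\in\LS\cap\mathcal{P}_{\G}$. Let $Q\in\LS\cap\mathcal{P}$
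have density $Z$, and for $k\geq1$ set
\begin{equation*}
g:=E[Z|\G],\qquad
Z_{k}:=\frac{Z}{g}\one_{\{g>1/k\}}+Z_{0}\one_{\{g\leq1/k\}}.
\end{equation*}
Since $0\leq Z_{k}\leq kZ+Z_{0}$, the functional $\xi\mapsto E[Z_{k}\xi]$ is
well defined and order continuous on $\LF$. Moreover $E[Z_{k}|\G]=1$, so
$Z_{k}$ is the density of some $Q_{k}\in\LS\cap\mathcal{P}_{\G}$.

As $Z$ vanishes on $\{g=0\}$, we have $Z=gZ_{k}$ on
$B_{k}:=\{g=0\}\cup\{g>1/k\}$. If $\xi\in\mathcal{S}(X,Q_{k})$, then
\begin{equation*}
E[Z(\xi-X)\one_{B_{k}}|\G]=g\one_{B_{k}}E[Z_{k}(\xi-X)|\G]\geq0,
\end{equation*}
so $\xi\one_{B_{k}}+X\one_{B_{k}^{C}}\in\mathcal{S}(X,Q)$ by (\ref{test}). Now
(REG) gives $K(X,Q)\leq\pi(\xi)$ on $B_{k}$, and therefore
$K(X,Q)\leq K(X,Q_{k})$ on $B_{k}$. Since $B_{k}\uparrow\Omega$,
\begin{equation*}
K(X,Q)\leq\sup_{Q^{\prime}\in\LS\cap\mathcal{P}_{\G}}K(X,Q^{\prime})\leq\pi(X).
\end{equation*}
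Take the supremum over $Q$ and apply Theorem \ref{main}.
\end{proof}

\end{document}
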